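# FROM CUT SUMMARIES TO HORIZON-FREE ERROR: A HARMONIC LAW FOR UNORDERED STREAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A history may admit an accurate $c$-bit summary at every time while every $c$-bit online machine fails: cut error $\varepsilon$ can become execution error of order $N\varepsilon$ over $N$ observations. Can a little spare memory remove the horizon from this bound? For general ordered tasks, no amount can. For permutation-invariant binary targets of i.i.d. observations, we determine the tradeoff. With $c^{1+\alpha}\log N$ bits, the worst optimal online error for large $c$ is $\Theta(\min\{\varepsilon\log(1/\alpha),1\})$, over all horizons and finite alphabets. With $\widetilde O(c/\delta)\log N$ bits, error $O(\varepsilon\log\log(c/\delta))+\delta$ is attainable. Both the product $c\log N$ and the double logarithm in $c$ are necessary. Thus two-party one-way communication determines the average-case streaming space of symmetric functions almost linearly, even at constant error. The upper bound also holds for arbitrary targets of independent observations read in a known random order.

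## 1 INTRODUCTION

A recurrent policy must compute its next memory value from its current one and a new observation. An offline encoder may read the whole history again. Offline summaries are therefore easier to design and to score, and one would like a good score to certify that a good recurrent memory exists.

Anonymous (2026) made this question precise. At each cut, an encoder compresses the prefix to $c$ bits, and a decoder holding the true suffix predicts the final answer. If every cut has error at most $\varepsilon$, the best $c$-bit machine has worst-case error $\Theta(\min\{N\varepsilon,1\})$. A summary that is 99% accurate thus certifies nothing useful about a long stream. However, the hard tasks in that paper are solved exactly with two more bits of memory. This leaves open whether the horizon factor survives a larger budget.

It does survive when the task can exploit the order of its observations (Section 5). Many tasks cannot. Statistics of a sample, frequency moments, and properties of a graph presented edge by edge depend only on the multiset observed. For these *symmetric* tasks we find a different law.

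**A table that arrives too early.** Suppose some observations carry a large table. Each table is eventually read at an address to which every observation contributes a token. A table that arrives late is cheap to store, because most of its address is known. A table that arrives early may be too expensive.

The cut at time $t$ involves only $t$ observations, so it can tolerate each being too expensive with probability $\varepsilon/t$. A machine meets that risk at every arrival and pays
$$\varepsilon+\varepsilon/2+\varepsilon/3+\cdots .$$
Spare memory lets it hold a table while more of the address arrives. With $c^{1+\alpha}$ bits it can wait through roughly an $\alpha$ fraction of the stream, and only about $1/\alpha$ terms of the sum remain.

**How much does spare memory buy?** We prove that this example is the worst one, up to constants. Let $\Gamma_\alpha(\varepsilon)$ be the worst optimal error of a machine with $c^{1+\alpha}\log_2N$ bits, over symmetric tasks with $c$-bit cut error at most $\varepsilon$, in the limit of large $c$. Then
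$$\Gamma_\alpha(\varepsilon)=\Theta\big(\min\{\varepsilon\log(1/\alpha),1\}\big),\qquad 0<\alpha\le\tfrac12,\quad 0\le\varepsilon\le\tfrac14. \tag{1}$$
The horizon has left the error. It remains as a factor $\log N$ in the memory, where it is necessary.

**What the law certifies.** Many streaming lower bounds are proved by cutting the stream once. For symmetric tasks on i.i.d. data, the law says that this method is nearly complete. If such a task needs much space, some single cut proves almost the same bound, at an error smaller by a constant factor. The general conversions discussed in Section 7 need cut error of order $1/N$, or a worst-case protocol that can be repeated until it reaches that accuracy. Average error cannot be reduced by repetition.

**Where the proof differs.** We never add up $N$ cut errors. The machine discards orthogonal pieces of the target, and we charge many consecutive pieces to one later cut. That cut's encoder has an advantage over the machine, since it sees part of the machine's future. Our main lemma removes this lookahead at an almost linear cost in information. A nested register design then makes the $k$th cut pay only a $1/k$ share of its error.

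## 2 CUT ERROR, EXECUTION ERROR AND SPARE MEMORY

A *task* consists of independent finite random variables $X_1,\dots,X_N$ of known law, with $N\ge2$, and a target $f(X)\in\{0,1\}$. It is *symmetric* if the observations are identically distributed and $f$ is invariant under permutations.

For $C\subseteq\{1,\dots,N\}$, let
$$E_C(c)=\min_{e,d}\ \mathbb P\{d(e(X_C),X_{\bar C})\ne f(X)\},$$
where $e$ takes at most $2^c$ values and $\bar C$ is the complement of $C$. The *cut error* is $E_{\rm cut}(c)=\max_tE_{\{1,\dots,t\}}(c)$. Budgets are measured in bits, and $c\ge1$.

A $b$-bit machine has at most $2^b$ states. It starts in a fixed state, computes $S_t$ from $(S_{t-1},X_t)$ by a time-dependent rule, and answers from $S_N$. Its least possible error is $E_{\rm seq}(b)$. Randomness can be fixed and so does not help. As in Anonymous (2026), program size and computation are not charged. Sending the state across a cut shows that $E_{\rm cut}(b)\le E_{\rm seq}(b)$.

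The profile in (1) is
$$\Gamma_\alpha(\varepsilon)=\limsup_{c\to\infty}\ \sup\Big\{E_{\rm seq}\big(\lceil c^{1+\alpha}\log_2N\rceil\big):\ \text{symmetric tasks with }E_{\rm cut}(c)\le\varepsilon\Big\}.$$
The supremum includes all horizons and finite alphabets.

The upper bound is more general. For any task, write $E^\pi_{\rm seq}(b)$ for the optimal error when the observations are read in order $\pi$, which the machine's designer knows. With uniform averages, put
$$\bar E_{\rm seq}(b)=\mathbb E_\pi E^\pi_{\rm seq}(b),\qquad \bar E_{\rm cut}(c)=\max_t\ \mathbb E_{|C|=t}\,E_C(c).$$
For a symmetric task these equal $E_{\rm seq}(b)$ and $E_{\rm cut}(c)$.

Entropy $H$ and mutual information $I$ are in nats unless stated otherwise. The norm $\|\cdot\|$ is the $L^2$ norm under the source.

## 3 THE HARMONIC LAW: SPARE MEMORY REPLACES THE HORIZON

**Theorem 1 (Calibration with spare memory).** *For $0<\alpha\le1/2$ and $0\le\varepsilon\le1/4$,*
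$$\frac{1-\alpha^{\varepsilon}}2\ \le\ \Gamma_\alpha(\varepsilon)\ \le\ \min\Big\{\frac12,\ 175\,\varepsilon\ln\frac1\alpha\Big\}.$$
*The left side is at least $0.3\min\{\varepsilon\ln(1/\alpha),1\}$, so (1) holds with absolute constants.*

The upper half follows from a bound that holds at every budget.

**Theorem 2 (Horizon-free compilation).** *For every task, every integer $r\ge2$ and every $0<\delta\le1$,*
$$\bar E_{\rm seq}(b)\le32(1+2\ln r)\,\bar E_{\rm cut}(c)+\delta\qquad\text{for some}\qquad b=O\Big(r^{10}\,(c/\delta)^{1+\frac1{r-1}}\log\frac N\delta\Big).$$
*The implied constant is absolute. In particular, it does not depend on the alphabets.*

Section 4 proves both theorems, with two proofs deferred to the appendices. Two choices of $r$ are of particular interest.

**Corollary 3 (Almost linear memory).** *A symmetric task with $E_{\rm cut}(c)\le\varepsilon$ has a machine with*
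$$O\Big(\frac c\delta\,\log^{10}\frac{8c}\delta\,\log\frac N\delta\Big)\ \text{bits and error}\ \ O\Big(\varepsilon\log\log\frac{8c}\delta\Big)+\delta .$$

*Proof.* Take $r=\lceil\log_2(c/\delta)\rceil+2$. □

Let $\mathrm{Comm}(\eta)$ be the least $c\ge1$ with $E_{\rm cut}(c)\le\eta$. Let $\mathrm{Space}(\eta)$ be the least $b\ge1$ with $E_{\rm seq}(b)\le\eta$.

**Corollary 4 (Communication determines space).** *Fix $0<\alpha\le1/2$. For every symmetric task and $0<\eta<1/2$, with $\eta'=\eta/(350\ln(1/\alpha))$,*
$$\mathrm{Comm}(\eta)\le\mathrm{Space}(\eta)\le O_\alpha\Big(\big(\mathrm{Comm}(\eta')/\eta\big)^{1+\alpha}\log(N/\eta)\Big).$$

*Proof.* Take $\delta=\eta/2$ and $r=\lfloor1/\alpha\rfloor+2\le\alpha^{-2}$. Then
$$\frac1{r-1}<\alpha,\qquad 32(1+2\ln r)\le175\ln(1/\alpha). \tag{2}$$
Apply Theorem 2. □

Proposition 9 shows that the double logarithm in Corollary 3 is necessary. Proposition 10 does the same for the product $c\log N$.

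## 4 WHY THE LAW HOLDS

We first study a single compression step, then assemble the machine, and finally give the matching tasks.

### 4.1 Removing the encoder's lookahead

Let $Y$ be the finite random variable that must be compressed. Let $B$, the future, be a tuple of independent finite variables, independent of $Y$. For a function $w(Y,B)$ and a random variable $T$, write
$$V(w\mid T)=\mathbb E\operatorname{Var}(w\mid T,B),\qquad V(w)=\mathbb E\operatorname{Var}(w\mid B).$$
Both are squared Hilbert seminorms of $w$.

A *probe* is a finite random variable $T$ such that $(Y,T)$ is independent of $B$. It is a randomized summary made without lookahead.

A *witness* may look ahead. It has a *hint* $A$, consisting of some coordinates of $B$, and draws a finite label $L$ from a channel $p(\cdot\mid Y,A)$ using fresh randomness. Its *cost* is $I(Y;L\mid A)$. Its *prediction* is
$$u(Y,B)=\sum_s p(s\mid Y,A)\,G(s,B),$$
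for some decoder $G$ with values in $[0,1]$.

For intuition, let $Y$ be a table. Suppose each of $r$ independent hints yields a list of $\lambda$ entries that contains the entry needed. Successive intersections of the lists shrink from size $\lambda$ to size at least one, so some step retains a $\lambda^{-1/(r-1)}$ fraction. This suggests that about $\lambda^{1/(r-1)}$ lists, made from imaginary hints, should cover the entry. General noisy labels have no intersections. The variables $U_k$ below take their place.

**Lemma 5 (Independent hints).** *Let $w(Y,B)\in[0,1]$, let $v>0$ satisfy $V(w)\le v$, and let $\lambda\ge1$. Suppose $r\ge2$ witnesses have disjoint hints, costs at most $\lambda v$, and predictions $u_1,\dots,u_r$. Then some probe $T$ satisfies*
$$V(w\mid T)\le\sum_{k=1}^rV(w-u_k)+\frac v{16},\qquad I(Y;T)\le m:=2^{23}r^3\lambda^{1+\frac1{r-1}}. \tag{3}$$

*Proof.* Write $B=(A_1,\dots,A_r,W)$, where $A_k$ is the $k$th hint. Let $L_k$ and $G_k$ be the corresponding label and decoder. Set
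$$\gamma=\frac v{32r},\qquad\rho=(512r^2\lambda)^{1/(r-1)},\qquad\iota_k=\lambda v\rho^{-k}.$$
We use one counting fact twice: if nonnegative numbers $a_0,a_1,\dots$ sum to at most $D$, then for each $z>0$ some index $i\le D/z$ has $a_i\le z$.

For $k=0,\dots,r-1$ we construct a probe $T_k$ and an auxiliary variable $U_k$. The probe is generated from $Y$ and fresh randomness. The variable $U_k$ may also use $T_{k-1}$ and $A_{\le k}$. Neither uses $(A_{>k},W)$ or the actual labels $L_j$. We maintain
$$V(w\mid U_k,T_k)\le\sum_{j\le k}V(w-u_j)+2k\gamma, \tag{4}$$
$$I(U_k;L_{k+1}\mid T_k,A_{\le k+1})\le\iota_k. \tag{5}$$
Both hold at $k=0$ with $U_0=Y$ and $T_0$ constant.

For $1\le k\le r-1$, abbreviate $U=U_{k-1}$ and $T=T_{k-1}$, and put $\hat w(U,T,B)=\mathbb E[w\mid U,T,B]$.

*Step 1: sample the current predictor.* Form $B^j$ from $B$ by keeping $A_{\le k}$ and redrawing the other coordinates. Draw a bit $\xi_j$ with mean $\frac14+\frac12\hat w(U,T,B^j)$, and let $O_j=(B^j,\xi_j)$. Given $(U,T,A_{\le k})$, the samples $O_1,O_2,\dots$ are i.i.d. and independent of $(Y,L_k)$. The chain rule and (5) give
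$$\sum_{i\ge0}I(O_{i+1};L_k\mid O_{\le i},T,A_{\le k})\le I(U;L_k\mid T,A_{\le k})\le\iota_{k-1}.$$
Choose $i\le2\iota_{k-1}/\gamma^2$ whose term is at most $\gamma^2/2$. Set $U_k=O_{\le i}$ and $\mathcal G=\sigma(U_k,T,B)$.

The actual $(A_{>k},W)$ is independent of all variables used so far, so $B$ can play the role of $B^{i+1}$. Hence a fresh bit $\xi$ with mean $\frac14+\frac12\hat w(U,T,B)$ satisfies $I(\xi;L_k\mid\mathcal G)\le\gamma^2/2$. Given $(Y,U,\mathcal G)$, the variables $\xi$ and $L_k$ are independent. Since $\xi G_k\in[0,1]$, Pinsker's inequality yields
$$\mathbb E\operatorname{Cov}(\hat w,u_k\mid\mathcal G)=2\,\mathbb E\operatorname{Cov}\big(\xi,G_k(L_k,B)\mid\mathcal G\big)\le\gamma. \tag{6}$$

*Step 2: bound the new error.* Put $x=\mathbb E\operatorname{Var}(\hat w\mid\mathcal G)$. We have $\mathbb E[w\mid U,\mathcal G]=\hat w$. Therefore $V(w\mid U_k,T)=V(w\mid U,T)+x$, and by (6) and Cauchy–Schwarz,
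$$x=\mathbb E\operatorname{Cov}(\hat w,w\mid\mathcal G)\le\gamma+\sqrt{x\,V(w-u_k)}\le\gamma+\tfrac12x+\tfrac12V(w-u_k).$$
Thus $x\le V(w-u_k)+2\gamma$. This proves (4) for any $T_k$ that includes $T$.

*Step 3: extend the probe.* For $p,q\in[1/4,3/4]$, the Bernoulli divergence is at most $(p-q)^2/[q(1-q)]\le\frac{16}3(p-q)^2$. So one sample satisfies
$$I(U;O_1\mid T,A_{\le k})\le\tfrac43\,\mathbb E\operatorname{Var}(\hat w\mid T,B)\le\tfrac43v.$$
Data processing and conditional independence of the samples give
$$I(Y;U_k\mid T,A_{\le k})\le\tfrac43vi\le D:=3v\iota_{k-1}/\gamma^2 .$$

Let $Z^1,Z^2,\dots$ be copies of the pair $(A_{k+1},L_{k+1})$, drawn independently given $Y$, each with a fresh hint. Then
$$\sum_{j\ge0}I(U_k;Z^{j+1}\mid Z^{\le j},T,A_{\le k})\le D.$$
Choose $j\le D/\iota_k=3v\rho/\gamma^2$ whose term is at most $\iota_k$, and set $T_k=(T,Z^{\le j})$. The actual pair $(A_{k+1},L_{k+1})$ can play the role of $Z^{j+1}$, which proves (5). Each copy carries information at most $\lambda v$ about $Y$, so
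$$I(Y;T_k)\le I(Y;T_{k-1})+j\lambda v\le I(Y;T_{k-1})+3072\,r^2\rho\lambda. \tag{7}$$

*The last witness.* Now take $U=U_{r-1}$, $T=T_{r-1}$ and $\mathcal G=\sigma(T,B)$, and define $\hat w$ as before. The coordinate $W$ is independent of the other variables, so (5) and Pinsker's inequality give
$$\big\|\mathbb E[u_r\mid U,\mathcal G]-\mathbb E[u_r\mid\mathcal G]\big\|^2\le\tfrac12I(U;L_r\mid\mathcal G)\le\tfrac12\iota_{r-1}=\frac v{1024r^2}.$$
The function $\hat w$ is determined by $(U,\mathcal G)$, and $\mathbb E\operatorname{Var}(\hat w\mid\mathcal G)\le v$. Cauchy–Schwarz therefore gives (6) for $k=r$. Step 2, with $U_r$ constant, proves the first inequality in (3). Summing (7) and using $\rho\le2048\lambda^{1/(r-1)}$ proves the second. □

Lemma 5 adds the errors of $r$ witnesses. With $r^2$ witnesses, only their average error matters. Call the law of $Y$ *settled* for $w$ and $m$ if $V(w)=0$, or if no probe with $I(Y;T)\le m$ achieves $V(w\mid T)\le V(w)/2$.

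**Lemma 6 (Settled laws have small variance).** *Let $m$ be as in (3). Suppose $r^2$ witnesses have disjoint hints, average cost $\phi$, and predictions $u_i$. Let $\eta$ be the average of $V(w-u_i)$. If the law of $Y$ is settled, then*
$$V(w)\le8\eta+r\phi/\lambda .$$

*Proof.* Suppose $v=V(w)$ exceeds the right side. Let $\bar u$ be the average prediction and $\sigma^2$ the average of $V(u_i-\bar u)$. Then $\eta=V(w-\bar u)+\sigma^2$. Also $V(\bar u)\le(\sqrt v+\sqrt\eta)^2\le2v$.

Divide the witnesses at random into $r$ groups of size $r$, with mean predictions $\bar u_1,\dots,\bar u_r$. By the variance bound for sampling without replacement, each $V(\bar u-\bar u_k)$ has expectation at most $\sigma^2/r$. Fix a division with $\sum_kV(\bar u-\bar u_k)\le\sigma^2$.

Each group acts as one witness. Its hint is the union of its members' hints, and its label is the name and label of a uniformly chosen member. Its prediction is $\bar u_k$. Its cost is the members' average cost, which is at most $r\phi\le\lambda v$.

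Apply Lemma 5 to $\bar u$ with variance bound $2v$. The resulting probe has $I(Y;T)\le m$ and
$$V(w\mid T)\le2V(w-\bar u)+2\big(\sigma^2+v/8\big)=2\eta+v/4\le v/2 .$$
So the law was not settled. □

### 4.2 From probes to a fixed-length register

A probe is randomized and has bounded information. A machine needs a bounded number of states. The next lemma makes the conversion, and it is the only source of the factor $\log N$.

**Lemma 7 (Refinement).** *Let $w(Y,B)\in[0,1]$, $m\ge1$ and $0<\zeta\le1/2$. For every function $Q^0$ of $Y$ there is a function $Q^1$ of $Y$, of length $b_0=O(m\log(1/\zeta))$ bits, with the following property. Put $Q=(Q^0,Q^1)$, and let $V_q$ denote $V$ under the conditional law of $Y$ given $Q=q$. Then*
$$\sum_{q:\ \text{this law is not settled}}\mathbb P\{Q=q\}\,V_q(w)\le\zeta .$$

Appendix A proves this by repeatedly splitting unsettled cells. The construction uses $w$ and the laws of $Y$ and $B$. It does not use any witness.

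### 4.3 One updating machine

Fix a task and put
$$R=r^2,\qquad\lambda=\frac{8r^3c}\delta,\qquad\zeta=\frac\delta{8N},\qquad\ell=\Big\lceil\frac N{2R}\Big\rceil .$$
Take $m$ from (3) and $b_0$ from Lemma 7. Let $n$ be the least multiple of $\ell$ with $n\ge N/2$. We first process $n$ observations, in $n/\ell\le R$ *chunks* of length $\ell$.

If $t\le n$ lies in chunk $k$, then
$$t+R(k\ell-t)\le\lceil N/2\rceil+R(\ell-1)\le N. \tag{8}$$
Indeed, the left side is largest at the first position of the chunk, and $R(\ell-1)$ is an integer below $N/2$. In particular $n\le N$.

**Nested registers.** The machine archives one register for each completed chunk. While reading chunk $k$, it also runs the registers it would have used had this chunk arrived in an earlier position.

Formally, let $P_1,\dots,P_{k-1},P$ be disjoint ordered lists of indices, with $|P_j|=\ell$ and $|P|\le\ell$. We define a register $\mathsf q[P_{<k};P]$ by induction on $k$ and then on $|P|$. The *archive* is
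$$\mathsf a[P_{<k}]=\big(\mathsf q[P_{<j};P_j]\big)_{j<k}.$$
For empty $P$ the register is constant. Otherwise let $P$ consist of $P^-$ followed by an index $i$. Apply Lemma 7 with

- $Y=\big(\mathsf a[P_{<k}],\ \mathsf q[P_{<k};P^-],\ X_i\big)$;
- $B$ the observations outside $P_1,\dots,P_{k-1},P$, and $w=\mathbb E[f\mid Y,B]$;
- $Q^0=\big(\mathsf a[P_{<k}],\ \mathsf q[P_{<k-1};P]\big)$.

Then set
$$\mathsf q[P_{<k};P]=\big(\mathsf q[P_{<k-1};P],\ Q^1\big). \tag{9}$$
The entry $\mathsf q[P_{<k-1};P]$ is omitted when $k=1$. Otherwise its own update reads only components of $Y$, so $Q^0$ is a function of $Y$, as required. A level-$k$ register has $kb_0$ bits.

Given an order $\pi$, let $P_1,P_2,\dots$ be its chunks. Let $S_t$ be the archive together with the current register after $t\le n$ steps. This is an online state of at most $R^2b_0$ bits. Its definition depends on $\pi$ only through the first $t$ indices.

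Let $\mathcal F_t$ be generated by $S_t$ and the unread observations. These $\sigma$-fields decrease with $t$. Write $\Pi_t$ for conditional expectation given $\mathcal F_t$, and put
$$D_t=\Pi_{t-1}-\Pi_t,\qquad\Delta_k=\Pi_{(k-1)\ell}-\Pi_{k\ell}.$$
The $D_t$ are mutually orthogonal projections, and $\Pi_0$ is the identity. A superscript records the order when needed.

**Lemma 8 (A later chunk loses less).** *Let $j\le k\le n/\ell$, and let $\pi'$ be $\pi$ with chunks $j$ and $k$ exchanged. Then $\|\Delta_k^\pi h\|\le\|\Delta_j^{\pi'}h\|$ for every function $h(X)$.*

*Proof.* It suffices to show that every $\psi$ in the range of $\Delta_k^\pi$ lies in the range of $\Delta_j^{\pi'}$. First, $\psi$ is measurable with respect to
$$\mathcal F^\pi_{(k-1)\ell}\subseteq\mathcal F^\pi_{(j-1)\ell}=\mathcal F^{\pi'}_{(j-1)\ell}.$$

Next, let $\mathcal H$ be generated by $\mathsf q[P_{<k};P_k]$ and all observations outside $P_k$. Both $\psi$ and this register depend on the earlier chunks only through $\mathsf a[P_{<k}]$. Independence of the observations gives
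$$\mathbb E[\psi\mid\mathcal H]=\mathbb E[\psi\mid\mathcal F^\pi_{k\ell}]=0.$$

By (9), $\mathsf q[P_{<j};P_k]$ is a component of $\mathsf q[P_{<k};P_k]$. Hence $\mathcal F^{\pi'}_{j\ell}\subseteq\mathcal H$, and $\Pi^{\pi'}_{j\ell}\psi=0$. □

*Proof of Theorem 2.* Put $\varepsilon=\bar E_{\rm cut}(c)$. For each set $C$, fix an optimal encoder and decoder. Write $L_C$ for the label and $g_C(X)$ for the decoded answer, so that $\|f-g_C\|^2=E_C(c)$. Define
$$\phi_t(C)=H(L_C\mid\mathcal F_t)-H(L_C\mid\mathcal F_{t-1})\ge0 .$$
For each $C$ these terms telescope to at most $H(L_C)\le c$.

*One step.* Let $t$ lie in chunk $k$. By (8), position $t$ is followed by $R$ disjoint intervals of $k\ell-t$ positions each, possibly empty. Let $A_i$ be the observations in the $i$th interval. Let $C_i$ consist of their indices and the first $t$ indices of $\pi$.

With $Y=(S_{t-1},X_{\pi(t)})$, the conditional law of $L_{C_i}$ given $(Y,A_i)$ defines a witness. Its prediction is $\mathbb E[g_{C_i}\mid Y,B]$, and the $R$ hints are disjoint. Average over the cells $S_t=q$:

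- $V_q(w)$ averages to $\|D_tf\|^2$;
- $V_q(w-u_i)$ averages to $\|D_t(f-g_{C_i})\|^2$;
- the cost of witness $i$ averages to $I(Y;L_{C_i}\mid S_t,A_i)=\phi_t(C_i)$.

The last equality holds because the rest of $B$ is independent of these variables. Apply Lemma 6 in the settled cells and Lemma 7 to the others:
$$\|D_tf\|^2\le\frac1R\sum_{i=1}^R\Big(8\|D_t(f-g_{C_i})\|^2+\frac r\lambda\phi_t(C_i)\Big)+\zeta. \tag{10}$$

*One chunk.* Let $\pi$ be uniform, and let $C^{(k)}$ be the set of its first $k\ell$ indices. The first $t$ indices determine $D_t$ and the function $\phi_t$. Given those indices, every $C_i$ has the same law as $C^{(k)}$. We may therefore replace $C_i$ by $C^{(k)}$ in the expectation of (10). This set is the same throughout the chunk, so summing over the chunk gives
$$\mathbb E_\pi\|\Delta_kf\|^2\le8\,\mathbb E_\pi\|\Delta_k(f-g_{C^{(k)}})\|^2+rc/\lambda+\ell\zeta. \tag{11}$$

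*The harmonic sum.* Exchanging chunks $j\le k$ preserves both $C^{(k)}$ and the law of $\pi$. Lemma 8 and orthogonality imply
$$\mathbb E_\pi\|\Delta_k(f-g_{C^{(k)}})\|^2\le\frac1k\sum_{j\le k}\mathbb E_\pi\|\Delta_j(f-g_{C^{(k)}})\|^2\le\frac\varepsilon k .$$
Summing (11) over at most $R$ chunks yields
$$\mathbb E_\pi\|f-\Pi_nf\|^2\le8(1+\ln R)\varepsilon+\frac{r^3c}\lambda+N\zeta=8(1+2\ln r)\varepsilon+\frac\delta4. \tag{12}$$

*The remaining observations.* Keep $S_n$. Run a second copy of the construction on the last $N-n\le n$ observations, treating them as the beginning of an order. Let $\Pi'$ be conditional expectation given this copy's final state and the first $n$ observations. Its index list is uniformly random and has length at most $n$, so (12) also bounds $\mathbb E_\pi\|f-\Pi'f\|^2$.

The two copies read independent observations. Hence $p=\Pi_n\Pi'f$ is the conditional mean of $f$ given their two final states, and
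$$\|f-p\|^2=\|f-\Pi_nf\|^2+\|\Pi_n(f-\Pi'f)\|^2\le\|f-\Pi_nf\|^2+\|f-\Pi'f\|^2 .$$
Rounding $p$ has error $\mathbb E\min\{p,1-p\}\le2\,\mathbb E[p(1-p)]=2\|f-p\|^2$. The average error is thus at most four times the bound in (12), as claimed. The memory is
$$2R^2b_0=O\big(r^7\lambda^{1+1/(r-1)}\log(N/\delta)\big)=O\big(r^{10}(c/\delta)^{1+1/(r-1)}\log(N/\delta)\big).\qquad\square$$

### 4.4 Why the best machine still pays the harmonic sum

We now make the introductory example precise. Fix $n\ge1$ and $N=n+2$. For $1\le j\le n$ put
$$d_j=\big\lfloor(c/2n)^{1/(N-j-1)}\big\rfloor .$$
Each observation has the following independent fields:

- a *type* $\kappa\in\{0,\dots,n\}$, with $\mathbb P\{\kappa\ge t\}=\varepsilon/t$ for $1\le t\le n$;
- for each $j$, a uniform *$j$-token* in $\{1,\dots,d_j\}$;
- for each $j$, a uniform binary *$j$-table*, indexed by the multisets of $N$ such tokens.

An observation of type $j\ge1$ contributes the entry of its $j$-table at the multiset of all $N$ observed $j$-tokens. Type zero contributes nothing. The target is the XOR of the contributions, so the task is symmetric.

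**Proposition 9 (Early tables).** *If $c\ge2$ and $c\ge2N^2\log_2c$, this task has $E_{\rm cut}(c)\le\varepsilon$ and*
$$E_{\rm seq}(b)\ge\frac{1-(n+1)^{-\varepsilon}}2\left(1-\sqrt{\frac{2(2N)^{N+2}\,b}{c^{1+1/n}}}\right). \tag{13}$$

Appendix B gives the proof.

*Proof of Theorem 1.* For the upper bound, choose $r$ as in (2) and fix $\delta>0$. Once $c$ is large, the budget in Theorem 2 is at most $c^{1+\alpha}\log_2N$ for every $N\ge2$. Let $\delta\to0$. A constant answer gives the bound $1/2$.

For the lower bound, take $n=\lceil1/\alpha\rceil-1$, so that $1/n>\alpha$ and $n+1\ge1/\alpha$. With $b=\lceil c^{1+\alpha}\log_2N\rceil$, the square root in (13) tends to zero as $c\to\infty$. □

The same tasks explain Corollary 3. Take $n=\lfloor(\ln c)^{1/3}\rfloor$ and any budget $b\le c\,(\log cN)^{O(1)}$. The square root again tends to zero, and the error is $\Omega(\min\{\varepsilon\log\log c,1\})$.

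## 5 TWO SUPPORTING LIMITS

The factor $\log N$ must multiply the summary length, even though the clock is free.

**Proposition 10 (The horizon costs memory).** *For every $0<\varepsilon\le1/4$, every $M\ge1$ and all $N\ge N_0(\varepsilon)$, there is a symmetric task with $E_{\rm cut}(c)\le\varepsilon$ at $c=O(M\log(1/\varepsilon))$, for which $E_{\rm seq}(b)\le1/16$ requires $b=\Omega(M\log N)$.*

Symmetry, or a random reading order, is also needed.

**Proposition 11 (Ordered tasks defeat every budget).** *For every even $N$, every $0\le\varepsilon\le1/4$ and every $b$, there are tasks with $E_{\rm cut}(1)\le\varepsilon$ and*
$$E_{\rm seq}(b)\ge\frac{1-(1-2\varepsilon)^{N/2}}2-o(1),$$
*where $o(1)$ tends to zero as the alphabets grow.*

Thus the law $\Theta(\min\{N\varepsilon,1\})$ of Anonymous (2026) persists for general ordered tasks under any budget that depends only on $c$, $N$ and $\varepsilon$. Appendices B and C prove the two propositions.

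## 6 THE PREVIOUS-ACTION INTERPRETATION

Suppose observations are exogenous and a terminal action earns one exactly when it equals $f(X)$. Then $E_{\rm seq}(b)$ is the return lost by the best $b$-bit controller. A policy with $b$ freely writable binary action channels, echoed exactly at the next step, can implement any such controller (Peshkin et al., 1999; Anonymous, 2026).

For a symmetric task, Corollary 4 gives a rule for sizing this interface. A return loss $\eta$ is guaranteed by cut error of order $\eta/\log(1/\alpha)$ together with $O_\alpha((c/\eta)^{1+\alpha}\log(N/\eta))$ channels. The required summary accuracy does not change as the episode grows. Storing the clock adds $\lceil\log_2(N+1)\rceil$ channels, so the policy may also be taken to be stationary.

## 7 RELATED WORK

**From cut messages to streaming memory.** Anonymous (2026) introduced the calibration question and settled it at equal budgets. Our lower tasks develop its delayed-query idea. The closest earlier upper bounds are those of Woodruff & Yang (2019) and Du et al. (2023), who compare two-player and many-player one-way protocols. Under product distributions, their posterior resampling needs inverse-polynomial error. A protocol with constant worst-case error reaches this by repetition, at a logarithmic cost. Theorem 2 starts from constant error under the source itself, where repetition is unavailable. Chakrabarti et al. (2008) derive random-order streaming lower bounds from random partitions. For independent inputs and a known order, Theorem 2 is a converse to that kind of reduction.

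**Structure of unordered computation.** Feldman et al. (2010) turn deterministic streaming algorithms for total symmetric functions into mergeable ones. Turnstile algorithms and protocols for XOR functions can be turned into linear sketches (Li et al., 2014; Kannan et al., 2018; Hosseini et al., 2019). These results start from an online algorithm, a many-player protocol or a group structure. We assume only separately chosen two-party summaries.

**Tools.** Conditioning on a few samples to remove dependence, as in Steps 1 and 3 of Lemma 5, is the pinning or correlation-rounding method (Montanari, 2008; Raghavendra & Tan, 2012). Our addition is to alternate two kinds of pinning so that the dependence shrinks geometrically. The two-list intuition resembles the heavy-query argument of Barak & Mahmoody (2009). Lemma 7 uses one-shot channel simulation (Harsha et al., 2010; Li & El Gamal, 2018). Accounting for successive compressions by orthogonality is familiar from tensor-train approximation (Oseledets, 2011).

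**Lower bounds.** Lemma 12 is the standard indexing bound (see Kremer et al., 1999). Braverman et al. (2020) proved that majority needs $\Omega(\log N)$ bits, with extensions to many coins. Proposition 10 adapts their multiscale information argument to a symmetric task with cheap cuts, and its case $M=1$ is their result. We include a direct proof.

## 8 DISCUSSION

For unordered data, an accurate offline summary does certify an accurate online memory of almost the same length, up to a factor $\log N$. The remaining loss comes from information that is expensive when it arrives and cheap a little later. Spare memory covers this delay. What it cannot cover adds up harmonically.

The result is an existence theorem for a known source. It does not bound the time needed to construct or evaluate the transition tables, and we have not optimized the constants or the power of $r$. Dependent observations, observations affected by actions, and the corresponding question for interactive protocols and several passes remain open.

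## AI USE DISCLOSURE

This paper, including its proofs, was produced by an AI system. It contains no experiments, and the proofs have not been formally verified.

## A REFINEMENT TO A FIXED-LENGTH REGISTER

We use the strong functional representation lemma (Li & El Gamal, 2018, Theorem 1). For a finite pair $(Y,T)$, one can realize $T$ as a function of $Y$ and a variable $\Omega$ independent of $Y$ so that, in bits,
$$H(T\mid\Omega)\le I(Y;T)+\log_2\big(I(Y;T)+1\big)+4 .$$
If $I(Y;T)\le m$ nats and $m\ge1$, the right side is at most $8m$ bits. We take $\Omega$ independent of $(Y,B)$.

*Proof of Lemma 7.* A *cell* is a set of values of $Y$ with positive probability. For a cell $F$, let $v(F)$ be $V(w)$ under the law conditioned on $F$. Note that $v(F)\le1$.

*Splitting one cell.* Work under the conditional law of an unsettled cell, and let $v$ be its variance. Take a probe with $I(Y;T)\le m$ and $V(w\mid T)\le v/2$, represented as above. Each value of $\Omega$ partitions the cell according to $T$.

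Put $s=\lceil128m\rceil$. Keep the parts of probability at least $2^{-s}$, and merge the others into one *overflow* part. There are at most $2^s+1$ parts. Markov's inequality, applied to $-\log_2\mathbb P(T\mid\Omega)$, shows that the overflow has expected probability at most $8m/s\le1/16$.

For the kept parts, Cauchy–Schwarz gives
$$\mathbb E_\Omega\sum_{F\text{ kept}}\mathbb P(F)\sqrt{v(F)}\le\sqrt{V(w\mid T,\Omega)}\le\sqrt{v/2}.$$
For the overflow $F$ we have $\mathbb P(F)v(F)\le v$. Its term $\mathbb P(F)\sqrt{v(F)}$ is therefore at most $\sqrt{\mathbb P(F)v}$, with expectation at most $\sqrt v/4$. So some value of $\Omega$ gives a deterministic split with
$$\sum_F\mathbb P(F)\sqrt{v(F)}\le0.96\sqrt v .$$

*Repeating the split.* Start with the cells of $Q^0$. In each round, split every unsettled cell and leave the settled cells unchanged. The sum of $\mathbb P(F)\sqrt{v(F)}$ over unsettled cells starts at most one and shrinks by a factor $0.96$ in each round. After $\lceil25\ln(1/\zeta)\rceil$ rounds it is at most $\zeta$. Since $v(F)\le\sqrt{v(F)}$, the required inequality follows. Let $Q^1$ list the part chosen in each round, using $s+1$ bits per round. □

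## B LOWER BOUNDS FROM DELAYED LOOKUPS

If $\xi=(\xi_i)_i$ consists of independent fair signs and $S$ is any finite random variable, then
$$\sum_i\mathbb E\big[\mathbb E[\xi_i\mid S]^2\big]\le2\sum_iI(\xi_i;S)\le2I(\xi;S). \tag{14}$$
The first step is Pinsker's inequality, and the second uses independence.

**Lemma 12 (Indexing).** *Let $S$ be a $b$-bit function of a uniform binary table. Let $Z$ be independent of the table and determine an address, with no address having probability above $p$. Any guess of the addressed entry from $(S,Z)$ has error at least $(1-\sqrt{2bp})/2$.*

*Proof.* Write the entries as signs $\xi_i$, and let $p_i$ be the probability of address $i$. The correlation of the guess with the entry is at most $\sum_ip_i\,\mathbb E|\mathbb E[\xi_i\mid S]|$. By Cauchy–Schwarz and (14), this is at most $\sqrt{2bp}$. □

### B.1 Proof of Proposition 9

*Cut error.* At cut $t<N$, the encoder sends all tokens in the prefix. This takes at most $Nn\log_2c\le c/2$ bits.

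For each $j<t$, it also sends the XOR of the prefix's type-$j$ contributions, once for every possible sequence of $j$-tokens in the suffix. There are $d_j^{N-t}\le d_j^{N-j-1}\le c/(2n)$ such sequences. The total message has at most $c$ bits.

The decoder can now compute every contribution except those of prefix observations with type at least $t$. For $t\le n$, such an observation exists with probability at most $t\cdot\varepsilon/t=\varepsilon$. For $t=n+1$ there is none. At $t=N$ the encoder sends the answer.

*Execution error.* Call observation $t$ *early* if its type is at least $t$. Some observation is early with probability
$$1-\prod_{t=1}^n(1-\varepsilon/t)\ge1-(n+1)^{-\varepsilon}.$$

Fix a deterministic machine and a type sequence in which observation $t$ has type $j\ge t$. Fix all remaining fields except the $j$-table of observation $t$ and the list $Z$ of $j$-tokens at times $j+1,\dots,N$.

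The state $S_t$ is now a $b$-bit function of this table, and the final answer is a function of $(S_t,Z)$. The target is the addressed entry XOR a function of $Z$. At most $(N-j)!$ values of $Z$ give the same multiset. Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, each address has probability at most
$$\frac{(N-j)!}{d_j^{N-j}}\le(2N)^N\Big(\frac c{2n}\Big)^{-\frac{N-j}{N-j-1}}\le(2N)^N\Big(\frac c{2n}\Big)^{-1-1/n}\le\frac{(2N)^{N+2}}{c^{1+1/n}} .$$
Apply Lemma 12 and average over the fixed fields. This proves (13), which is trivial when its second factor is negative. □

### B.2 Proof of Proposition 11

Use $N/2$ independent pairs of observations. The first member of a pair is a uniform table of $M$ bits. The second is a uniform address with probability $2\varepsilon$, and is blank otherwise. The target is the XOR of the addressed entries.

At any cut, send the XOR of the completed lookups. The decoder ignores at most one pending lookup, which equals one with probability $\varepsilon$. Hence $E_{\rm cut}(1)\le\varepsilon$.

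Some address is present with probability $1-(1-2\varepsilon)^{N/2}$. Condition on the pattern of blanks, choose one pair with an address, and fix all other pairs. Lemma 12 gives conditional error at least $(1-\sqrt{2b/M})/2$. Let $M\to\infty$. □

## C THE PRODUCT $c\log N$

We prove Proposition 10. Observation $t$ is a uniform pair $(\xi_t,J_t)\in\{\pm1\}^M\times\mathbb Z_M$. Put $\Sigma_t=\xi_1+\dots+\xi_t$ and $J=\sum_tJ_t\bmod M$. The target is $\mathbf 1\{\Sigma_{N,J}>0\}$, which is symmetric.

### C.1 Every cut is cheap

Let $h=\varepsilon/3$. The encoder sends the partial sum of the $J_t$. It also sends each coordinate of $\Sigma_t$, clipped to $[-\sqrt N/h,\sqrt N/h]$ and rounded to a multiple of $h\sqrt N$. This takes $O(M\log(1/\varepsilon))$ bits.

Coordinate $J$ is clipped with probability at most $h^2$. Otherwise an error requires $|\Sigma_{N,J}|\le h\sqrt N$. That interval contains at most $h\sqrt N+1$ possible values, each of probability at most $1/\sqrt N$. The error is at most $h^2+h+N^{-1/2}\le\varepsilon$ once $N\ge9/\varepsilon^2$.

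### C.2 An accurate machine retains variance

Take a deterministic $b$-bit machine with error at most $1/16$. Put $n=N-1$, and fix $J_1,\dots,J_n$ so that the error stays at most $1/16$. The address $J$ remains uniform and independent of the signs. For $t\le n$ define
$$\mu_t=\mathbb E[\Sigma_t\mid S_t],\qquad v_t=\mathbb E|\mu_t|^2 .$$

Write the machine's answer as a sign $\hat y$. Khintchine's inequality gives $\mathbb E|\Sigma_{N,J}|\ge\sqrt{N/2}$, so by Cauchy–Schwarz,
$$\mathbb E[\hat y\,\Sigma_{N,J}]\ge\sqrt{N/2}-2\sqrt{N/16}.$$
The answer is a function of $(S_n,\xi_N,J)$, so the left side is at most $\sqrt{v_n/M}+1$. Hence $v_n\ge nM/25$ for large $N$.

Let $e_t=\Sigma_t-\mu_t$, so that $\mathbb E|e_t|^2=tM-v_t$. For $s<t$, the difference $e_t-e_s$ is a function of $(S_s,\xi_{s+1},\dots,\xi_t)$ and is therefore orthogonal to $e_s$. It follows that
$$\mathbb E\big|(\Sigma_t-\Sigma_s)-(\mu_t-\mu_s)\big|^2=(t-s)M-(v_t-v_s). \tag{15}$$
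In particular $v_t-v_s\le(t-s)M$. Also, $\mu_t-\mu_s$ is measurable with respect to $\mathcal G=\sigma(\xi_{\le s},S_t)$. Conditional expectation is the best predictor, so (15) implies
$$\mathbb E\big|\mathbb E[\Sigma_t-\Sigma_s\mid\mathcal G]\big|^2\ge v_t-v_s. \tag{16}$$

### C.3 Each time scale needs its own information

Let $\ell=200^i\le n/100$ with $i\ge1$. For $\ell\le t\le n$, put $s=t-\ell$ and
$$I_{t,i}=I\big(\xi_{s+1},\dots,\xi_{t-\ell/200}\,;\,S_t\mid\xi_{\le s}\big).$$
For fixed $t$ these windows are disjoint. The chain rule gives $\sum_iI_{t,i}\le H(S_t)\le b$.

Split $\Sigma_t-\Sigma_s$ into the sum over this window and the last $\ell/200$ terms. By (14) and Cauchy–Schwarz, the conditional mean of the first part given $\mathcal G$ has expected squared length at most $2\ell I_{t,i}$. For the second part the bound is $M\ell/200$. Thus (16) gives
$$v_t-v_{t-\ell}\le4\ell I_{t,i}+M\ell/100 .$$

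Sum this over $t$. The left side becomes
$$\sum_{t=n-\ell+1}^nv_t-\sum_{t=0}^{\ell-1}v_t\ge\ell(v_n-2\ell M)\ge\ell nM/50 .$$
Therefore $\sum_tI_{t,i}\ge nM/400$ for each admissible $i$. Summing over $i$ yields
$$b\ge\frac M{400}\Big\lfloor\log_{200}\frac n{100}\Big\rfloor=\Omega(M\log N).\qquad\square$$
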